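# A Short Derivation of the Equivalence and Consistency of Pairwise Kernel Ridge Regression Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pairwise learning, a label is attached to a pair of objects rather than to a single one. Stock, Pahikkala, Airola, De Baets and Waegeman (2018) showed that independent-task regression, two-step regression and a linear matrix filter are all instances of pairwise kernel ridge regression. They then derived the consistency of the two-step method from the theory of spectral regularization.

In this work we give simpler proofs of these results. The variational argument behind the central equivalence is replaced by one substitution, which also covers singular Gram matrices. The linear filter follows from symmetry. Consistency follows from the Cauchy–Schwarz inequality and the variance of a sample mean, without any convergence theorem from learning theory. We recover the stated rate when the regression function lies in the hypothesis space, and we show that the rate fails if this condition is omitted.

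## 1 Introduction to the pairwise problem

### 1.1 Prediction settings

Will a given drug bind to a given protein? Will a given reader like a given book? Such questions ask for a function $f(u,v)$ of an *instance* $u\in\mathcal U$ and a *task* $v\in\mathcal V$. The pair $(u,v)$ is called a dyad. Following Stock et al. (2018), we name four settings according to what was seen in training:

- **Setting A:** a known instance and a known task;
- **Setting B:** a new instance and a known task;
- **Setting C:** a known instance and a new task;
- **Setting D:** a new instance and a new task.

### 1.2 Kernels and complete datasets

All training sets in this paper are *complete*: there are instances $u_1,\dots,u_m$, tasks $v_1,\dots,v_q$, and one label $Y_{ij}$ for each combination. We write $\mathbf Y=[Y_{ij}]$, and $\mathbf y=\operatorname{vec}(\mathbf Y)$ for the vector of its stacked columns.

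Let $k$ and $g$ be positive semidefinite kernels on $\mathcal U$ and $\mathcal V$, with Gram matrices $\mathbf K$ and $\mathbf G$. Put $\mathbf k(u)=(k(u,u_i))_i$ and $\mathbf g(v)=(g(v,v_j))_j$. The Kronecker kernel $k(u,\bar u)g(v,\bar v)$ has Gram matrix $\boldsymbol\Gamma=\mathbf G\otimes\mathbf K$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H=\mathcal H_k\otimes\mathcal H_g$.

### 1.3 Scope and objectives

The main result of Stock et al. (2018) is the unification of four methods based on kernel ridge regression (KRR), stated as their Theorems 1–4. Their remaining theorems lead to the consistency of two-step KRR, their Corollary 1. We prove both results and keep their numbering. The only exception is their Theorem 7, which is quoted from the literature and which we replace by a direct error bound. The simplifications are as follows.

| Result | Earlier proof | Proof given here |
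|---|---|---|
| Theorem 2 | Variational problem and matrix derivatives, for invertible $\mathbf K,\mathbf G$ | One substitution, for all $\mathbf K,\mathbf G$ |
| Theorem 4 | Explicit product and inversion formulas for a family of matrices | Permutation symmetry |
| Theorem 6 | Extreme values in three variables | One elementary inequality |
| Corollary 1 | Admissibility and the convergence theory of spectral filters | Cauchy–Schwarz and a variance bound |

Theorems 1, 3 and 5 already had short proofs, which we give in condensed form for completeness.

One point of interpretation concerns the rate in Corollary 1. Stock et al. treat the regression function as a member of $\mathcal H$ in the paragraph before that corollary, but do not list this as a hypothesis. We make it explicit, because the rate is false without it (Remark 1). Consistency itself does not need it.

## 2 Four methods based on kernel ridge regression

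In this section we fix the definitions. Regularization parameters are positive unless stated otherwise. The standard facts that we use are listed in the appendix.

### 2.1 Independent-task kernel ridge regression

One ridge regression is fitted to each column of $\mathbf Y$:
$$
f_j^{\rm IT}(u)=[\mathbf k(u)^\top\mathbf A^{\rm IT}]_j,\qquad(\mathbf K+\lambda_u\mathbb I)\mathbf A^{\rm IT}=\mathbf Y .
$$

### 2.2 Pairwise and Kronecker kernel ridge regression

Take a kernel on dyads with Gram matrix $\mathbf S$. Pairwise KRR expands its predictor in this kernel, with coefficients $\boldsymbol\beta$ that minimize $\|\mathbf S\boldsymbol\beta-\mathbf y\|^2+\lambda\boldsymbol\beta^\top\mathbf S\boldsymbol\beta$. The coefficients and the matrix $\mathbf F$ of fitted values are given by
$$
(\mathbf S+\lambda\mathbb I)\boldsymbol\beta=\mathbf y,\qquad\operatorname{vec}(\mathbf F)=\mathbf S\boldsymbol\beta. \tag{1}
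$$
Kronecker KRR is the case $\mathbf S=\boldsymbol\Gamma$. A product kernel with $\lambda=0$ gives ordinary Kronecker kernel least-squares (OKKLS).

### 2.3 Two-step kernel ridge regression

A ridge regression over the instances, followed by one over the tasks, gives $f^{\rm TS}(u,v)=\mathbf k(u)^\top\mathbf A\,\mathbf g(v)$, where
$$
(\mathbf K+\lambda_u\mathbb I)\,\mathbf A\,(\mathbf G+\lambda_v\mathbb I)=\mathbf Y. \tag{2}
$$
As a system for $\mathbf a=\operatorname{vec}(\mathbf A)$, this has matrix $(\mathbf G+\lambda_v\mathbb I)\otimes(\mathbf K+\lambda_u\mathbb I)$. Multiplying out, we obtain
$$
(\boldsymbol\Gamma+\mathbf P)\,\mathbf a=\mathbf y,\qquad
\mathbf P=\lambda_u\lambda_v\,\mathbb I\otimes\mathbb I+\lambda_v\,\mathbb I\otimes\mathbf K+\lambda_u\,\mathbf G\otimes\mathbb I. \tag{3}
$$

### 2.4 Linear filter for matrices

The filter of Stock et al. (2017) uses no features. It combines a label with its row mean, its column mean and the overall mean:
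$$
F_{ij}=\alpha_1Y_{ij}+\frac{\alpha_2}{q}\sum_{j'}Y_{ij'}+\frac{\alpha_3}{m}\sum_{i'}Y_{i'j}+\frac{\alpha_4}{mq}\sum_{i',j'}Y_{i'j'}. \tag{4}
$$

## 3 Theoretical considerations

Subsections 3.1 and 3.2 contain the whole proof of the unification. Subsection 3.3 recalls why the Kronecker kernel is universal. Subsection 3.4 carries Eq. (3) over to $\mathcal H$ and deduces consistency.

### 3.1 Equivalences for two-step kernel ridge regression

**Theorem 1 (Setting B).** *If $\mathbf G$ is invertible and $\lambda_v=0$, then $f^{\rm TS}(\cdot,v_j)=f_j^{\rm IT}$ for every $j$.*

*Proof.* Eq. (2) says that $\mathbf A\mathbf G=\mathbf A^{\rm IT}$, and $\mathbf g(v_j)$ is the $j$-th column of $\mathbf G$. ∎

The central equivalence concerns the matrix $\boldsymbol\Xi=\boldsymbol\Gamma\mathbf P^{-1}$. It is a valid Gram matrix, because $\mathbf P$ is positive definite and commutes with $\boldsymbol\Gamma$.

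**Theorem 2 (Setting A).** *Pairwise KRR with Gram matrix $\boldsymbol\Xi$ and $\lambda=1$ has the same fitted values as two-step KRR.*

*Proof.* Put $\boldsymbol\beta=\mathbf P\mathbf a$. By Eq. (3),
$$
(\boldsymbol\Xi+\mathbb I)\boldsymbol\beta=(\boldsymbol\Gamma+\mathbf P)\mathbf a=\mathbf y .
$$
So $\boldsymbol\beta$ solves Eq. (1), and the fitted values are $\boldsymbol\Xi\boldsymbol\beta=\boldsymbol\Gamma\mathbf a=\operatorname{vec}(\mathbf K\mathbf A\mathbf G)$. ∎

In particular, the two-step fit minimizes a penalized squared loss, whether or not $\mathbf K$ and $\mathbf G$ are invertible.

For the next result, the training objects are distinct, as in Stock et al. (2018). The kernel $\delta$ equals 1 on equal arguments and 0 otherwise.

**Theorem 3 (Setting D).** *On every dyad made of a new instance and a new task, two-step KRR agrees with OKKLS for the kernel*
$$
\Upsilon\big((u,v),(\bar u,\bar v)\big)=\big(k(u,\bar u)+\lambda_u\delta(u,\bar u)\big)\big(g(v,\bar v)+\lambda_v\delta(v,\bar v)\big).
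$$

*Proof.* The Gram matrix of $\Upsilon$ is the invertible matrix $\boldsymbol\Gamma+\mathbf P$, so the OKKLS coefficients are $\mathbf a$ by Eq. (3). For new $u$ and $v$ all $\delta$-terms vanish, and the prediction is $\mathbf k(u)^\top\mathbf A\,\mathbf g(v)$. ∎

### 3.2 Symmetry leads to the linear filter

Let $\mathbb J$ denote a square matrix of ones.

**Theorem 4 (Smoother kernels).** *For the Gram matrices $\mathbf K=\mathbb J+\theta_u\mathbb I$ and $\mathbf G=\mathbb J+\theta_v\mathbb I$, the fitted values of Kronecker KRR have the form (4), with real weights that do not depend on $\mathbf Y$.*

*Proof.* Renumbering the instances or the tasks leaves $\boldsymbol\Gamma$ unchanged, and hence also the hat matrix $\boldsymbol\Gamma(\boldsymbol\Gamma+\lambda\mathbb I)^{-1}$. Its entry at $((i,j),(i',j'))$ therefore depends only on whether $i=i'$ and whether $j=j'$. Any such function can be written as
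$$
c_1\delta_{ii'}\delta_{jj'}+c_2\delta_{ii'}+c_3\delta_{jj'}+c_4 .
$$
Multiplying by $Y_{i'j'}$ and summing gives Eq. (4) with weights $(c_1,\,qc_2,\,mc_3,\,mqc_4)$. ∎

### 3.3 Universality of the Kronecker kernel

From now on, $\mathcal U$ and $\mathcal V$ are compact metric spaces and the kernels are continuous. A kernel is *universal* if its RKHS is uniformly dense in the continuous functions.

**Theorem 5.** *If $k$ and $g$ are universal, so is their Kronecker kernel.*

*Proof.* Let $f$ be continuous on $\mathcal U\times\mathcal V$ and let $\epsilon>0$. By uniform continuity, $\mathcal U$ is covered by finitely many open balls, with centres $w_l$, on which $|f(u,v)-f(w_l,v)|\le\epsilon$ for all $v$. If $(p_l)$ is a continuous partition of unity subordinate to these balls, then $\sum_lp_l(u)f(w_l,v)$ is within $\epsilon$ of $f$. In each summand the two factors are uniform limits of elements of $\mathcal H_k$ and $\mathcal H_g$. Their product is thus a uniform limit of elements of $\mathcal H$. ∎

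### 3.4 Spectral filter and consistency

Let $\sigma$ and $s$ be eigenvalues of $\mathbf K$ and $\mathbf G$. On the corresponding product of eigenvectors, $(\boldsymbol\Gamma+\mathbf P)^{-1}$ acts as the filter
$$
\vartheta=\frac1{(\sigma+\lambda_u)(s+\lambda_v)} .
$$
The next theorem says that this filter is admissible with qualification $\bar\nu=1/2$. Our consistency proof does not use it.

**Theorem 6.** *Fix $a,b\ge1$. Put $\varsigma=\sigma s$, $\lambda=\lambda_u\lambda_v$ and $r=1-\varsigma\vartheta$. Suppose that $0\le\sigma,s\le a\sqrt\varsigma$ and $0<\lambda_u,\lambda_v\le b\sqrt\lambda$. Then $\varsigma\vartheta$, $\lambda\vartheta$ and $r$ lie in $[0,1]$, and*
$$
(\varsigma/\lambda)^\nu\,r\le2ab\qquad\text{for }0<\nu\le\tfrac12 .
$$
*For $\nu>1/2$ there is no bound independent of $\lambda$.*

*Proof.* The first three bounds follow from $1/\vartheta\ge\varsigma+\lambda$. With $t=\sqrt{\varsigma/\lambda}$ and $c=2ab\geq 1$ we also have $1/\vartheta\le\lambda(1+ct+t^2)$, so
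$$
tr\le\frac{t+ct^2}{1+ct+t^2}\le c .
$$
Hence $t^{2\nu}r\le\max(1,t)\,r\le c$ for $\nu\le1/2$. If $\sigma=s>0$ and $\lambda_u=\lambda_v\to0$, then $t\to\infty$ and $r=(1+2t)/(1+t)^2$. Thus $t^{2\nu}r\to\infty$ for $\nu>1/2$. ∎

We now turn to consistency. Let $\rho$ be a distribution of labelled dyads $(u,v,y)$ with $\int y^2\,d\rho<\infty$, and let $f_\rho(u,v)$ be the conditional mean of $y$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$ and $\|\cdot\|$ for that of $\mathcal H$. The risk $R(f)=\int(f-y)^2\,d\rho$ satisfies
$$
R(f)-R(f_\rho)=\|f-f_\rho\|_\rho^2 .
$$

Our sampling assumption is that *any examples $(u_i,v_j,Y_{ij})$, no two of which share a row or a column, are independent with law $\rho$*. This holds when instances and tasks are drawn as two independent i.i.d. samples and the labels are then drawn independently given their dyads. It also allows noise that is shared along rows or columns. An object drawn twice is listed twice.

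Dividing a kernel and its regularization parameter by the same constant does not change $f^{\rm TS}$, so we assume $k(u,u)\le1$ and $g(v,v)\le1$. We write $\lambda_u=m\tau_u$ and $\lambda_v=q\tau_v$ with $0<\tau_u,\tau_v\le1$, and put
$$
N=\min(m,q),\qquad\mu=\tau_u\tau_v,\qquad\tau=\max(\tau_u,\tau_v).
$$

**Theorem 7 (Setting D).** *If $\mu\ge N^{-1/2}$, then for every $h\in\mathcal H$,*
$$
\mathbb E\,\|f^{\rm TS}-f_\rho\|_\rho\le3\,\|h-f_\rho\|_\rho+\sqrt{6\tau}\,\|h\|+\sqrt{2R(h)}\;N^{-1/4}.
$$

*Proof.* For a function $Z$ of a labelled dyad, let $\rho Z$ be its integral and $\hat\rho Z$ its mean over the $mq$ examples. Let $ww^*$ denote the operator $f\mapsto\langle w,f\rangle w$. Put
$$
\Phi(u,v)=k(\cdot,u)\otimes g(\cdot,v),\qquad T=\rho(\Phi\Phi^*),\qquad\hat T=\hat\rho(\Phi\Phi^*).
$$

*Step 1: Eq. (3) in $\mathcal H$.* Let $\phi_i=k(\cdot,u_i)$ and $\psi_j=g(\cdot,v_j)$. The operators $C=\frac1m\sum_i\phi_i\phi_i^*$ and $D=\frac1q\sum_j\psi_j\psi_j^*$ lie between $0$ and $I$. Since the dataset is complete, $\hat T=C\otimes D$. Multiplying out gives
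$$
M:=(C+\tau_uI)\otimes(D+\tau_vI)=\hat T+Q,\qquad\mu I\preceq Q\preceq3\tau I. \tag{5}
$$
We have $(C+\tau_uI)\phi_i=\frac1m\sum_{i'}(\mathbf K+\lambda_u\mathbb I)_{i'i}\,\phi_{i'}$, and likewise for $\psi_j$. Applying $M$ to $f^{\rm TS}=\sum_{i,j}A_{ij}\,\phi_i\otimes\psi_j$ and using Eq. (2), we get $Mf^{\rm TS}=\hat\rho(y\Phi)$.

*Step 2: Cauchy–Schwarz.* Put
$$
e=f^{\rm TS}-h,\qquad\eta=\langle Me,e\rangle^{1/2},\qquad\xi=(\hat\rho-\rho)\big((y-h)\Phi\big),\qquad L=\big(1+\|T-\hat T\|/\mu\big)^{1/2}.
$$
By Eq. (5), $\mu\|e\|^2\le\langle Qe,e\rangle\le\eta^2$. It follows that
$$
\|e\|_\rho^2=\langle\hat Te,e\rangle+\langle(T-\hat T)e,e\rangle\le L^2\eta^2 .
$$
Step 1 gives $Me=\hat\rho((y-h)\Phi)-Qh$. We take the inner product with $e$ and apply Cauchy–Schwarz to each term:
$$
\eta^2=\langle f_\rho-h,e\rangle_\rho-\langle Qh,e\rangle+\langle\xi,e\rangle
\le\Big(L\|h-f_\rho\|_\rho+\sqrt{3\tau}\,\|h\|+\|\xi\|/\sqrt\mu\Big)\,\eta .
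$$
This bounds $\eta$. Since $\|e\|_\rho\le L\eta$, the triangle inequality yields
$$
\|f^{\rm TS}-f_\rho\|_\rho\le(1+L^2)\|h-f_\rho\|_\rho+L\Big(\sqrt{3\tau}\,\|h\|+\|\xi\|/\sqrt\mu\Big). \tag{6}
$$

*Step 3: averaging over diagonals.* Read row indices modulo $m$ and column indices modulo $q$. Each diagonal $\{(i+l,j+l):1\le l\le N\}$ is an i.i.d. sample of size $N$, and $\hat\rho$ is the average of the empirical means of these $mq$ diagonals. By convexity, every square-integrable Hilbert-valued $Z$ therefore satisfies the i.i.d. variance bound
$$
\mathbb E\|(\hat\rho-\rho)Z\|^2\le\rho(\|Z\|^2)/N .
$$
For $Z=(y-h)\Phi$ this gives $\mathbb E\|\xi\|^2/\mu\le R(h)N^{-1/2}$. For $Z=\Phi\Phi^*$, taken in the Hilbert–Schmidt norm, it gives $\mathbb E\|T-\hat T\|\le N^{-1/2}$, and so $\mathbb EL^2\le2$. Taking expectations in Eq. (6), with Cauchy–Schwarz for the last two terms, proves the theorem. ∎

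**Corollary 1.** *Let $N\to\infty$ with $\mu\ge N^{-1/2}$ and $\tau\to0$; for example, take $\tau_u=\tau_v=N^{-1/4}$.*

1. *If $k$ and $g$ are universal, then $R(f^{\rm TS})\to R(f_\rho)$ in probability.*
2. *If $f_\rho\in\mathcal H$, $\mu=N^{-1/2}$ and $\tau\le b\sqrt\mu$, then with probability at least $1-\epsilon$,*
$$
R(f^{\rm TS})-R(f_\rho)\le\epsilon^{-2}\Big(\sqrt{6b}\,\|f_\rho\|+\sqrt{2R(f_\rho)}\Big)^2\min(m,q)^{-1/4}.
$$

*Proof.* By Theorem 7, $\limsup\mathbb E\|f^{\rm TS}-f_\rho\|_\rho\le3\|h-f_\rho\|_\rho$ for all $h\in\mathcal H$. Theorem 5 and the density of continuous functions in $L^2$ make the right-hand side arbitrarily small, which proves the first part. For the second, take $h=f_\rho$ and apply Markov's inequality. ∎

The exponent $1/4$ is the exponent $\bar\nu/(2\bar\nu+1)$ of Stock et al. (2018). Our choice $\mu=N^{-1/(2\bar\nu+1)}$ is the usual one in the literature that they cite, and it is how we read their printed formula $\lambda=1/n^{2\bar\nu+1}$.

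The proofs are now complete. Two remarks concern the form of the corollary.

**Remark 1 (universality alone does not give the rate).** Let $u$ and $v$ be independent and uniform on $[0,1]$, and let
$$
y=f_\rho(u,v)=\sum_{l\ge1}l^{-3/5}\cos2\pi l(u-v),
$$
a series that converges in $L^2$. As an integral kernel, $f_\rho$ has singular values $\frac12l^{-3/5}$, each occurring twice. The kernel $f^{\rm TS}(u,v)=\mathbf k(u)^\top\mathbf A\,\mathbf g(v)$ has rank at most $N$. By Property 3,
$$
R(f^{\rm TS})-R(f_\rho)\ge\tfrac12\sum_{l>N}l^{-6/5}\ge\tfrac52(N+1)^{-1/5}
$$
for all kernels, all regularization parameters and all samples.

**Remark 2 (logarithmic dependence on the confidence).** Suppose that the labels are bounded. Then both choices of $Z$ in Step 3 satisfy $\|Z-\rho Z\|\le c$ for some constant $c$. Integrating the tail bound of Property 4 gives $\mathbb E\exp\big(N\|\Delta\|^2/(4c^2)\big)\le3$, where $\Delta$ is the centred mean of $Z$ over one diagonal. By convexity, the same holds for $\Delta=(\hat\rho-\rho)Z$. With probability at least $1-\epsilon$, both $\|\xi\|^2$ and $\|T-\hat T\|^2$ are then at most $4c^2\log(6/\epsilon)/N$. Under the hypotheses of Corollary 1(2), Eq. (6) gives an excess risk of $\mathcal O\big(\log^{3/2}(6/\epsilon)\,N^{-1/4}\big)$.

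## 4 Related work

Theorems 1–6 and the consistency claim are taken from Stock et al. (2018). Several of them appear earlier in Pahikkala et al. (2014) and Stock et al. (2016). We group the other sources by the setting to which they are most relevant.

### 4.1 Work related to Setting A

The expansion in Eq. (3) is a known device. Xiao et al. (2013) use it to identify the three-term penalty of the sandwich smoother, whose structure goes back to Dierckx (1982). They work with spline coefficients and do not consider the kernel matrix $\boldsymbol\Xi$. The general link between symmetric smoothers and penalized least squares is described by Buja et al. (1989).

The proofs of Theorem 2 that we know, in Stock et al. (2016, 2018), start from a variational problem containing $\boldsymbol\Xi^{-1}$ and solve it by differentiation. The substitution $\boldsymbol\beta=\mathbf P\mathbf a$ removes both this computation and its invertibility assumption.

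The symmetry principle behind Theorem 4 is familiar from two-way analysis of variance. Hartford et al. (2018) use it to describe neural network layers that commute with row and column permutations.

### 4.2 Work related to Settings B, C and D

Two-step KRR is due to Pahikkala et al. (2014) and, independently, Romera-Paredes and Torr (2015). The latter obtain it from a three-term regularizer that corresponds to $Q$ in Eq. (5). Universality of product kernels is proved by Carmeli et al. (2010), Waegeman et al. (2012), and Szabó and Sriperumbudur (2018), among others. The partition-of-unity argument that we use is a textbook one.

Stock et al. (2018) base consistency on results such as those of Bauer et al. (2007) and Lo Gerfo et al. (2008). Those results concern independent examples and filters that depend on a single eigenvalue. Two-step KRR uses $mq$ dependent examples, and its filter depends on $\sigma$ and $s$ separately. Theorem 7 treats this estimator directly, and it does not need the bound on $\sigma/s$ implied by the hypothesis of Theorem 6.

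Comparing empirical and population covariance operators is standard for ordinary KRR (Caponnetto and De Vito, 2007; Smale and Zhou, 2007). The averaging in Step 3 is Hoeffding's (1963) device for U-statistics. Graham et al. (2021) study Nadaraya–Watson regression under a similar dependence structure, and they likewise find that the number of objects acts as the sample size.

## 5 Conclusions

We have derived the equivalences between two-step KRR and the other ridge methods from the single equation $(\boldsymbol\Gamma+\mathbf P)\mathbf a=\mathbf y$, and the linear filter from symmetry. In the RKHS, the same equation shows that the two-step penalty lies between two multiples of the ordinary ridge penalty. Together with a variance bound, this gives consistency for universal kernels, and the rate $\min(m,q)^{-1/4}$ for regression functions in the hypothesis space.

## Appendix: Standard properties

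The first two properties concern tensor products. The last two are used only in the remarks.

**Property 1.** For matrices of compatible sizes, $\operatorname{vec}(\mathbf B\mathbf X\mathbf C)=(\mathbf C^\top\otimes\mathbf B)\operatorname{vec}(\mathbf X)$. Tensor products of matrices or bounded operators are bilinear and multiply factor by factor. A tensor product of positive semidefinite operators is positive semidefinite, and its norm is the product of their norms.

**Property 2 (Aronszajn, 1950).** The RKHS of $k(u,\bar u)g(v,\bar v)$ is the Hilbert tensor product $\mathcal H_k\otimes\mathcal H_g$, where $\phi\otimes\psi$ is the function $(u,v)\mapsto\phi(u)\psi(v)$.

**Property 3 (Schmidt, 1907).** Let a square-integrable kernel have singular values $s_1\ge s_2\ge\cdots$. Its squared $L^2$-distance to any kernel of rank at most $N$ is at least $\sum_{l>N}s_l^2$.

**Property 4 (Pinelis, 1994).** Let $\Delta$ be the mean of $N$ independent centred random vectors in a separable Hilbert space, each of norm at most $c$. Then $\Pr(\|\Delta\|\ge t)\le2\exp\big(-Nt^2/(2c^2)\big)$ for all $t>0$.
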